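# Measuring Representation Forgetting by Linear Alignment: A Converse Theorem and Its Width Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual learning, the knowledge kept by a hidden layer is assessed either by refitting linear classifiers on it, or by linearly aligning its new features with the old ones. Good alignment implies good classification. In this paper, we prove the converse. Suppose that the old features are spread over $d$ effective dimensions and the new layer has width $m$. First, if $m=O(d)$ and the new layer solves random linear tasks of the old one with average error $\varepsilon$, then a single linear transformation recovers the old features up to an average angle $O((\varepsilon+1/d)^c)$, for an absolute constant $c>0$. No bound on norms or margins is needed. Second, this conclusion fails once $m/d$ is unbounded. Third, small cross-entropy or hinge loss forces linear recovery up to width $d^3/\mathrm{polylog}(d)$, whereas at width $O(d^3)$ even zero loss does not.

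## 1 Introduction

A network that learns tasks one after another tends to lose accuracy on the earlier ones. Much of this loss can often be undone by refitting the last layer. Davari et al. (2022) therefore measure *representation forgetting* by the accuracy that a refitted linear classifier, or *linear probe*, fails to recover.

This quantity is hard to analyze. Kim, Kim and Sohn (2025) proposed a geometric surrogate, the *representation discrepancy*, which is the error of the best linear map from the new features to the old ones. They argued that a small discrepancy implies little forgetting, and they observed a strong correlation between the two in experiments.

The opposite implication was left unproved, although it is needed whenever a large discrepancy is read as evidence of forgetting. It is not evident. Every task has its own probe, this probe may depend on the task arbitrarily, and accuracy sees only the signs of its outputs. A layer might thus keep all of its classifiers while rearranging its features nonlinearly. We determine the widths at which this can happen.

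**Main Contributions:**

- We show that the discrepancy needs two changes before a converse can hold: it must ignore the length of each feature vector, and it must average over inputs (Proposition 1).
- We prove that the resulting metric is small if and only if probing accuracy is preserved, provided that the width is proportional to the effective dimension (Theorem 1). The constants do not depend on the dimension. A special case is a stable form of the fundamental theorem of projective geometry (Corollary 1).
- We prove that preserving the probing loss forces linear alignment up to nearly cubic width (Theorem 2).
- We show that the linear threshold is optimal, and that the cubic threshold is optimal up to logarithms (Theorem 3).

## 2 Related Works

### 2.1 Representation Forgetting

Guha and Lakshman (2024) bound the drift of the output in terms of the drift of the weights. Graldi et al. (2025) and Taheri et al. (2025) study output forgetting under gradient descent. The work closest to ours is Kim et al. (2025), which bounds the discrepancy of a hidden layer from above and examines how this bound varies with depth and width. We ask instead whether the discrepancy measures forgetting. Our results compare two arbitrary snapshots, so they apply to every architecture and training algorithm.

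### 2.2 Linear Alignment of Representations

For regression with the square loss, the optimal probe is linear in the target. Boix-Adserà et al. (2022) and Harvey et al. (2024) use this fact to connect probing with similarity measures.

For classification, identifiability theorems derive a linear relation from equal or optimal predictive *probabilities* (Roeder et al., 2021; Lachapelle et al., 2023; Zhou and Klindt, 2026). Nielsen et al. (2026) give a stable version for models with close logits. Johnston and Fusi (2023) observed that training on many linear classification tasks makes latent variables linearly readable. Vafidis et al. (2025) explain this for classifiers that output the correct posterior under observation noise, which their argument requires.

All of these theorems control real-valued outputs. To our knowledge, Theorem 1 is the first dimension-free guarantee that uses only approximately correct labels. Its exact counterpart is the classical theorem that bijections of real projective space of dimension at least two that preserve lines come from linear maps (see Faure, 2002).

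## 3 Problem Setup

Let $h_t^k(x)$ be the output of layer $k$ after training up to task $t$. Inputs are drawn from a distribution $p$ on a finite set $X$, such as the data of task $t$. We fix $k$, $t$ and $\Delta t$, and write

$$z(x)=\frac{h_t^k(x)}{|h_t^k(x)|}\in\mathbb R^w,\qquad F(x)=h^k_{t+\Delta t}(x)\in\mathbb R^m .$$

Here $|\cdot|$ is the Euclidean norm, and all features are assumed to be nonzero. For a fixed architecture $w=m$, but we allow the widths to differ. The letter $C$ denotes absolute constants.

**Definition 1 (Probing Task).** For $g\sim\gamma:=\mathcal N(0,I_w)$, the task $g$ has labels $y_g(x)=\operatorname{sign}\langle g,z(x)\rangle$. The error of a probe $c\in\mathbb R^m$ is

$$\operatorname{err}(g,c)=\Pr_x\big[y_g(x)\langle c,F(x)\rangle\le0\big].$$

The old layer solves almost every such task perfectly. Any error of the best new probe is therefore due to forgetting.

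**Definition 2 (Representation Forgetting).** The forgetting in accuracy and the forgetting in loss are

$$\mathcal E=\mathbb E_g\min_c\operatorname{err}(g,c),\qquad \mathcal L=\mathbb E_g\inf_c\mathbb E_x\big(1-y_g(x)\langle c,F(x)\rangle\big)_+ .$$

**Remark 1.** A converse must involve many tasks, since one coordinate suffices to retain one task. Tasks with covariance $\Sigma$ are covered by replacing $h_t^k$ with $\Sigma^{1/2}h_t^k$. Probes with a bias are covered by appending a constant to $F$.

Any convex loss $\lambda\ge0$ with $\lambda(0)=1$ and $\lambda'(0)<0$ satisfies $\lambda(s)\ge(1-|\lambda'(0)|s)_+$. Upper bounds in terms of $\mathcal L$ thus hold for all such losses, including cross-entropy in bits.

## 4 Proposed Metric

### 4.1 Motivation

The discrepancy of Kim et al. (2025) is

$$D=\min_T\max_{x\in X}|h_t^k(x)-TF(x)|.$$

It responds to two changes that probing accuracy cannot detect. One is the multiplication of each $F(x)$ by its own positive number. The other is damage to a negligible set of inputs. We remove both.

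### 4.2 Angular Discrepancy

**Definition 3 (Angular Discrepancy).**

$$\bar D=\inf_{T\in\mathbb R^{w\times m}}\ \mathbb E_x\min_{s\ge0}|z(x)-s\,TF(x)|.$$

With the convention $\angle(z,0)=\pi$, every unit vector $z$ and every vector $v$ satisfy

$$\Pr_g\big[\langle g,z\rangle\langle g,v\rangle\le0\big]=\frac{\angle(z,v)}{\pi}\le\min_{s\ge0}|z-sv|\le\angle(z,v).\tag{1}$$

The equality is the usual random-hyperplane identity. Thus $\bar D$ is the smallest achievable average angle, up to a factor $\pi$.

**Proposition 1.** *We have $\mathcal E\le\bar D\le D/\min_x|h_t^k(x)|$. For old features of unit length, one can have $\mathcal E=0$ with $D\ge1/2$. Even when the new features also have unit length, one can have arbitrarily small $\mathcal E$ with $D\ge1$.*

*Proof.* For the first inequality, use the probes $c=T^\top g$ and (1). For the second, take $s=1/|h_t^k(x)|$.

For the examples, start from $F=z$ and add an input that shares its old feature $z$ with an existing input. If its new feature is $3z$, then $\mathcal E=0$ and $\max(|z-Tz|,|z-3Tz|)\ge1/2$. If its new feature is $-z$, then $\mathcal E$ is at most its mass and $\max(|z-Tz|,|z+Tz|)\ge1$. ∎

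## 5 Theory

In Sec. 5.1 we bound $\bar D$ by the forgetting in accuracy. In Sec. 5.2 we treat wider layers and show that the width restrictions are necessary. The layer and task indices play no further role, and we reuse the letters $k$ and $t$.

### 5.1 Bounding the Discrepancy by the Forgetting

Some condition on the old features is required. In the plane, for example, every odd homeomorphism of the circle preserves all tasks. We assume that the features do not concentrate along any direction.

**Assumption 1.** There is $d\ge2$ such that, for all unit vectors $v$ and all $s\ge0$,

$$\Pr_x\big[|\langle z(x),v\rangle|>s/\sqrt d\,\big]\le2e^{-s^2}+d^{-6}.$$

We call $d$ the *effective dimension*. The uniform distributions on the sphere and on the normalized hypercube satisfy this bound with $d=w/2$ and without the last term. By uniform convergence, samples of polynomial size from them satisfy Assumption 1 with high probability. Nothing further is assumed about $F$.

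**Theorem 1.** *Suppose Assumption 1 holds and $m\ge d$. Then*

$$\mathcal E\ \le\ \bar D\ \le\ C\,\frac md\Big(\mathcal E+\frac1d\Big)^{1/140}.$$

*Proof.* See Appendix A.2. ∎

The case $m<d$ reduces to $m=d$ by padding $F$ with zeros. Together with (1), the theorem has an operational meaning. If most old classifiers can be repaired separately, then one matrix repairs most of them at once, through $g\mapsto T^\top g$.

**Corollary 1.** *Let $g$ and $z$ be independent and uniform on $S^{w-1}$. Let $c,F:S^{w-1}\to\mathbb R^w\setminus\{0\}$ be measurable, and suppose that $\langle c(g),F(z)\rangle$ has the sign of $\langle g,z\rangle$ with probability at least $1-\varepsilon$. Then some matrix $T$ satisfies*

$$\mathbb E\,\angle(z,TF(z))\le C(\varepsilon+1/w)^{1/140}.$$

*Proof.* We may assume $w\ge4$. Apply Theorem 1 with $d=w/2$ to a large sample of points $z$. With high probability, the sample satisfies Assumption 1 and has $\mathcal E\le\varepsilon+1/w$. By (1) and uniform convergence for halfspaces, it also approximates the average angle uniformly in $T$. ∎

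### 5.2 Effect of the Width

The loss also records how badly a probe errs. This extends the converse to much wider layers, with a linear dependence on the forgetting.

**Theorem 2.** *Suppose Assumption 1 holds. Then*

$$\bar D\ \le\ C\sqrt{\log d}\;\mathcal L+C\Big(\frac{m\log^{12}d}{d^3}\Big)^{1/8}.$$

*Proof.* See Appendix A.3. ∎

In particular, if almost all tasks remain separable and $m=o(d^3/\log^{12}d)$, then $\bar D\to0$, however small the margins are.

**Theorem 3.** *There are representations satisfying Assumption 1 with the following properties.*

*(a) For every integer $k\ge2$ and every large multiple $d$ of $k$: $\ m\le(3k)^kd$, $\ \mathcal E\le3k^{-2/3}$ and $\bar D\ge1/10$.*

*(b) For every integer $d\ge2$: $\ m=64d^3$, $\ \mathcal E=\mathcal L=0$ and $\bar D\ge1/14$.*

*Proof.* See Appendix A.4. ∎

Letting $k$ grow slowly in (a) shows that, as $d\to\infty$, vanishing error forces vanishing discrepancy exactly when $m/d$ stays bounded. Part (b) shows that the exponent $3$ in Theorem 2 is optimal.

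## 6 Conclusion

For well-spread features and proportional width, a layer retains its linear classifiers if and only if the directions of its old features can be recovered linearly. Beyond proportional width, accuracy no longer certifies this, and beyond cubic width neither does the loss.

The exponent $1/140$ is not optimized and is too small for numerical use. Assumption 1 excludes features that have collapsed onto a few class means. Our results also do not predict how $\bar D$ evolves during training. They show that a lower bound on $\bar D$, under any dynamics, yields a lower bound on forgetting.

## A Proofs

### A.1 Standard Tools

We use the following facts.

- **(F1)** For any distribution on $\mathbb R^m$, the homogeneous halfspaces have a $\rho$-net in $L^1$ of size $(2/\rho)^{Cm}$, for $0<\rho<1$. On $n$ samples, the largest difference between their empirical and true probabilities has mean at most $C\sqrt{m/n}$ (Vershynin, 2018, §8.3).
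- **(F2)** If $G$ is $\lambda$-Lipschitz, then $\gamma(G\le\mathbb EG-s)\le e^{-s^2/(2\lambda^2)}$.
- **(F3)** For any probability measure $\nu$, there is a coupling of $g\sim\gamma$ and $g'\sim\nu$ with $\mathbb E|g-g'|^2\le2\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996).
- **(F4)** For probability measures $P,Q$ and any event $\mathcal A$, data processing gives $P(\mathcal A)\log(1/Q(\mathcal A))\le\mathrm{KL}(P\|Q)+\log2$.
- **(F5)** A Gaussian polynomial $r$ of degree $J$ satisfies $\|r\|_q\le q^{J/2}\|r\|_2$ for $q\ge2$ (Janson, 1997, Ch. 5).

Integrating Assumption 1 gives, for unit $v$, any $A\subseteq X$ and $s\ge1$,

$$\mathbb E\langle z,v\rangle^2\le\frac3d,\qquad \mathbb E\langle z,v\rangle^4\le\frac5{d^2},\qquad \mathbb E\big[1_A|\langle z,v\rangle|\big]\le\frac{s\,p(A)+e^{-s^2}}{\sqrt d}+d^{-6}.\tag2$$

For a unit vector $z$ and a vector $v\perp z$ with $|v|\le1$, the variables $a=\langle g,z\rangle$ and $b=\langle g,v\rangle$ are independent. Take a second such pair $(z',v')$ and put $t=\langle z,z'\rangle$. For the orthonormal Hermite polynomials $H_i$, Wick's formula gives

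$$\mathbb E[H_i(a)H_i(a')]=t^i,\qquad \mathbb E[H_i(a)b\,H_i(a')b']=t^i\langle v,v'\rangle+i\,t^{i-1}\langle v,z'\rangle\langle z,v'\rangle.\tag3$$

Terms of different total degree are orthogonal.

We call $\varphi_0(a)+\varphi_1(a)b$ a *remainder of size $M$* if $\varphi_0$ has only Hermite degrees at least $3$, $\varphi_1$ has only degrees at least $2$, and both have $L^2$ norm at most $M$.

For $0<\theta\le1/2$, define the window

$$\chi_\theta(a)=1[|a|\le\theta]\,/\Pr[|a|\le\theta].$$

It satisfies $\mathbb E\chi_\theta=1$, $\chi_\theta\le2/\theta$ and $\mathbb E[|a|\chi_\theta]\le\theta$. We also use $\Pr[|a|\le s]\le s$ and $\mathbb E(|b|-s)_+\le e^{-s^2/2}$.

### A.2 Proof of Theorem 1

The lower bound is part of Proposition 1. For the upper bound, the natural decoder is $\mathbb E[g\,c_g^\top]$, where $c_g$ is an optimal probe. However, a few huge probe outputs can dominate this average. The proof handles this in four parts:

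1. Show that one probe rarely dominates many others.
2. Rescale the probes and the features so that the outputs are comparable.
3. Remove the remaining outliers.
4. Average the resulting bounded probes.

Part 1 combines the count sketch (Charikar et al., 2002) with a rectangle bound of the kind used for Gap-Hamming (Chakrabarti and Regev, 2012). Part 2 uses duality for capacity-constrained transport (Korman and McCann, 2015). It plays the role of the rescaling of Forster (2002).

Put $\kappa=m/d$, $\varepsilon=\mathcal E+1/d$ and $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Since $\bar D\le1$, we may assume that $\varepsilon$ is below a small absolute constant.

Only finitely many label patterns occur. Fix an optimal probe $c_g$ that depends only on the pattern, and put $f(g,x)=\langle c_g,F(x)\rangle$. A small perturbation of $c_g$ creates no new errors, so we may assume that $f$ never vanishes. Positive rescalings of each $c_g$ and each $F(x)$ change neither the errors nor $\bar D$.

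#### A.2.1 One Probe Rarely Dominates

**Lemma 1.** *Let $g_1,\dots,g_k$ be independent tasks, let $f_i=f(g_i,\cdot)$, and let $R=\{x:|f_1(x)|>\sum_{i>1}|f_i(x)|\}$. Under any positive rescaling,*

$$\Pr\big[p(R)\ge2\varepsilon^{3/4}\big]\le C\kappa\ell^3/k+C\varepsilon^{1/4}.$$

*Proof.* Draw independent uniform signs $\sigma_{ij}$ for $i\le k$ and $j\le\ell$. Let $s_j=\operatorname{sign}\sum_i\sigma_{ij}f_i$, with $\operatorname{sign}0=-1$. Each $s_j$ is a halfspace in $F(x)$. Round it to $\hat s_j$ in a fixed $(\varepsilon/\ell)$-net from (F1), and set $W=(\sigma,\hat s_1,\dots,\hat s_\ell)$.

The tasks are independent of each other and of $\sigma$, and they play symmetric roles. Their mutual information with $W$ therefore satisfies

$$I(g_1;W)\le\tfrac1k\,I(g_1,\dots,g_k;W)\le Cm\ell^2/k.\tag4$$

Define $\phi(x)$ as the common value of $\sigma_{1j}\hat s_j(x)$, $j\le\ell$, if these values agree, and as $0$ otherwise. This is a function of $W$. Define $\phi^0$ in the same way from the $s_j$. Then $\phi=\phi^0$ outside a set of mass $\varepsilon$, and $\phi^0=\operatorname{sign}f_1$ on $R$.

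Fix the tasks and any $x$. The variables $\sum_{i>1}\sigma_{1j}\sigma_{ij}f_i(x)$ are symmetric, and independent over $j$. So $\phi^0(x)=-\operatorname{sign}f_1(x)$ has probability at most $2^{-\ell}\le\varepsilon$. Consequently,

$$p(\phi\ne0)\ge p(R)-\varepsilon,\qquad \mathbb E\,p(\phi=-y_{g_1})\le3\varepsilon.$$

Put $q=\varepsilon^{3/4}$. Let $\mathcal A$ be the event that $p(\phi\neq0)\ge q$ and $p(\phi=-y_{g_1})\le q/10$. By Markov's inequality,

$$\Pr[p(R)\ge2q]\le\Pr[\mathcal A]+30\varepsilon^{1/4}.$$

Now fix $W$ with $p(\phi\ne0)\ge q$, and replace $g_1$ by an independent task $g$. Consider

$$G(g)=\mathbb E_x\big[\min\{1,(-\phi(x)\langle g,z(x)\rangle)_+\}\ \big|\ \phi(x)\ne0\big].$$

Its mean is $\mathbb E\min(1,a_+)>0.3$, while $G\le0.1$ on $\mathcal A$. By (2) with $s=\sqrt\ell$, it is $C\sqrt{\ell/d}$-Lipschitz. By (F2), $\mathcal A$ has probability at most $e^{-d/(C\ell)}$ under the product of the laws of $g_1$ and $W$.

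Hence (F4) and (4) give $\Pr[\mathcal A]\le(C\ell/d)(m\ell^2/k+1)$. Since $1/d\le\varepsilon$, the lemma follows. ∎

#### A.2.2 Rescaling the Probes and the Features

**Lemma 2.** *Let $\delta=\sqrt\varepsilon$. There is a positive rescaling such that $\Pr_g[|f(g,x)|>1]\le\delta$ for every $x$, and such that for every integer $k\ge2$ the set*

$$B=\{x:\Pr_g[|f(g,x)|\ge1/k]\le1/(2k)\}$$

*satisfies $p(B)\le C\kappa\ell^3/k+C\varepsilon^{1/4}$.*

*Proof.* Minimize

$$\mathbb E_{g,x}\big[(\log|f(g,x)|+u(x)+v(g))_+-\delta\,(u(x)+v(g))\big]$$

over real functions $u$ of the input and $v$ of the label pattern. The objective is convex and piecewise linear in finitely many variables. It is bounded below because $s_+\ge\delta s$, so it attains its minimum. Rescale $F(x)$ by $e^{u(x)}$ and $c_g$ by $e^{v(g)}$.

The optimality condition provides $\xi(g,x)\in[0,1]$ that equals $1$ where $|f|>1$ and $0$ where $|f|<1$. It also satisfies $\mathbb E_g\xi=\delta$ for every $x$, and $\mathbb E_x\xi=\delta$ for almost every $g$. This proves the first claim.

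In the setting of Lemma 1, let $Y=\mathbb E_x[\xi(g_1,x)1_R(x)]$. Then $Y\le\min(\delta,p(R))$. For $x\in B$, with probability at least $1/2$ we have $|f_i(x)|<1/k$ for all $i>1$. This event is independent of $g_1$, and on it $\xi(g_1,x)>0$ implies $x\in R$. Therefore

$$\delta\,p(B)/2\le\mathbb EY\le2\varepsilon^{3/4}+\delta\Pr[p(R)\ge2\varepsilon^{3/4}].$$

Lemma 1 completes the proof. ∎

#### A.2.3 Removing the Outliers

Use the rescaling of Lemma 2, and set

$$k=\lceil\varepsilon^{-1/136}\rceil,\qquad L=\lceil\varepsilon^{-1/4}\rceil,\qquad n=\lceil m\varepsilon^{-1/5}\rceil.$$

Draw inputs $x_1,\dots,x_n$ and tasks $g_1,\dots,g_L$ independently. Write $\mathbf E$ for the expectation over these draws, $z_j=z(x_j)$, and $\operatorname{avg}$ for the average over $j\le n$. Define

$$O(g)=\{j:|f(g,x_j)|>1\},\qquad O=\bigcup_{i\le L}O(g_i),\qquad \nu=\frac1L\sum_{i\le L}\gamma\big(\,\cdot\mid O(g)=O(g_i)\big).$$

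Given the inputs, $\nu$ is an average of $L$ independent random measures with mean $\gamma$. This has three consequences.

- **(i)** We have $\mathbf E|O|/n\le L\delta$. For $j\notin O$, we have $|f(g,x_j)|\le1$ for $\nu$-almost every $g$.
- **(ii)** If $x_j\notin B$, Chebyshev's inequality shows that $\nu(|f(\cdot,x_j)|\ge1/k)\ge1/(4k)$, except with probability $8k/L$.
- **(iii)** By convexity, the mean of $\mathrm{KL}(\nu\|\gamma)$ is at most the entropy of $O(g)$. Each $j$ lies in $O(g)$ with probability at most $\delta$. So this entropy is at most $Cn\delta\ell\le Cm\varepsilon^{3/10}\ell$.

For each outcome of the draws, couple $g\sim\gamma$ with $g'\sim\nu$ by (F3), and use the probe $c=c_{g'}$ for the task $g$. Below, $\mathbb E$ and $\Pr$ refer to this coupling.

The labels of $g$ and $g'$ can differ only if $|\langle g,z\rangle|\le s$ or $|\langle g-g',z\rangle|\ge s$. Since $\nu$ has mean $\gamma$, (2) gives

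$$\mathbf E\,\mathbb E\operatorname{err}(g,c)\le\mathcal E+s+\frac{3\,\mathbf E\,\mathbb E|g-g'|^2}{d\,s^2}.$$

Define

$$f_j=\langle c,F(x_j)\rangle\,1[j\notin O],\qquad a_j=\langle g,z_j\rangle,\qquad \varepsilon_j=\Pr[a_jf_j<0].$$

Then $|f_j|\le1$. Take $s=\varepsilon^{1/10}$ and apply (iii). For each fixed $g$, (F1) compares the sample error with the true error uniformly over $c$. Since $g$ has law $\gamma$ for every outcome of the draws, we obtain

$$\mathbf E\operatorname{avg}\varepsilon_j\le C\kappa\varepsilon^{1/10}\ell+C\sqrt{m/n}\le C\kappa\varepsilon^{1/11}.\tag5$$

#### A.2.4 Averaging the Bounded Probes

Let $T=\mathbb E[g\,c^\top]$. Write

$$\mathbb E[g f_j]=\alpha_jz_j+\beta_jv_j,$$

where $v_j\perp z_j$ is a unit vector and $\beta_j\ge0$. For $j\notin O$, this vector equals $TF(x_j)$. Put $b_j=\langle g,v_j\rangle$, so that $\alpha_j=\mathbb E[a_jf_j]\le1$ and $\beta_j=\mathbb E[b_jf_j]$.

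*Lower bound on $\alpha_j$.* Call $j$ good if $j\notin O$, $\Pr[|f_j|\ge1/k]\ge1/(4k)$ and $\sqrt{\varepsilon_j}\le1/(256k^3)$. For good $j$, with probability at least $1/(8k)$ we have both $|f_j|\ge1/k$ and $|a_j|>1/(8k)$. Hence

$$\alpha_j\ge\mathbb E|a_jf_j|-2\sqrt{\varepsilon_j}\ge\frac1{128k^3}.\tag6$$

*Upper bound on $\beta_j$.* Let $\theta=\varepsilon^{1/33}$ and $K=\sqrt{2\log(1/\varepsilon)}$, and define

$$\psi_j=\chi_\theta(a_j)\,(K\operatorname{sign}a_j-b_j).$$

If $a_jf_j\ge0$, then $\psi_jf_j\ge-\chi_\theta(a_j)(|b_j|-K)_+$. With $M=CK\theta^{-1/2}$, Cauchy–Schwarz on the complementary event gives

$$\mathbb E[\psi_jf_j]\ge-\varepsilon-M\sqrt{\varepsilon_j}.$$

We can write $\psi_j=\lambda a_j-b_j+r_j$, where $\lambda=K\,\mathbb E[|a|\chi_\theta]\le K\theta$. By parity and the choice of $\lambda$, $r_j$ is a remainder of size $M$. Thus

$$\beta_j\le K\theta+\varepsilon+M\sqrt{\varepsilon_j}+\mathbb E[r_jf_j].\tag7$$

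The vector $(f_j)_j$ has norm at most $\sqrt n$. It lies in a subspace of $\mathbb R^n$ of dimension at most $m$ that depends only on the draws. Let $P$ be the projection onto this subspace.

Let $r$ denote either of the two parts $\varphi_0(a_j)$ and $\varphi_1(a_j)b_j$ of the remainders, and let $\Gamma=\mathbb E[rr^\top]$. Then

$$\frac1n\mathbb E\langle r,f\rangle\le\Big(\frac{\operatorname{tr}P\Gamma}n\Big)^{1/2}\le\Big(\frac{m\|\Gamma\|_F^2}{n^2}\Big)^{1/4}.\tag8$$

Put $t_{ij}=\langle z_i,z_j\rangle$. Using (3) when $|t_{ij}|\le1/2$, and Cauchy–Schwarz otherwise,

$$|\Gamma_{ij}|\le CM^2\big(t_{ij}^2+|t_{ij}|\,|\langle v_i,z_j\rangle|\big).$$

Let $\hat\Sigma=\operatorname{avg}z_jz_j^\top$. By (2), $\mathbf E\,t_{ij}^4\le5/d^2$ for $i\neq j$, and $\mathbf E\|\hat\Sigma\|_F^2\le4/d$. Moreover, $n^{-2}\sum_{i,j}\langle v_i,z_j\rangle^4\le\|\hat\Sigma\|_F$ for any unit vectors $v_i$. Separating the diagonal and applying Cauchy–Schwarz gives

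$$\mathbf E\|\Gamma\|_F^2/n^2\le CM^4(1/n+d^{-5/4}).$$

Combining this with (5), (7) and (8), we get

$$\mathbf E\operatorname{avg}\beta_j\le K\theta+\varepsilon+CM\kappa\varepsilon^{1/22}\le C\kappa\varepsilon^{1/34}.$$

*Conclusion.* For good $j$, (6) gives $\angle(z_j,TF(x_j))\le128k^3\beta_j$. By (i), (ii), (5) and Markov's inequality, the expected fraction of the other indices is at most

$$L\delta+p(B)+8k/L+Ck^3\kappa\varepsilon^{1/22}.$$

Lemma 2 and the choice of $k$ and $L$ now yield

$$\mathbf E\operatorname{avg}\angle(z_j,TF(x_j))\le C\kappa\ell^3\varepsilon^{1/136}.$$

By (1), the average angle is $\pi\,\mathbb E_g\operatorname{err}(g,T^\top g)$, both on the sample and under $p$. By (F1), applied for each $g$, the largest difference over $T$ between these two values has mean at most $C\sqrt{m/n}$. Hence $\bar D\le C\kappa\varepsilon^{1/140}$. ∎

### A.3 Proof of Theorem 2

The proof has three parts:

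1. Construct a dual certificate showing that no linear decoder is accurate.
2. Show that remainders are nearly orthogonal to all probes.
3. Convert the certificate into a lower bound on the loss of a typical task.

We use the change of density of Lewis (1978) and the capping of leverage from Cohen et al. (2015). The use of dual witnesses that are bounded away from zero comes from Razborov and Sherstov (2010).

Let $\eta=C_1(m\log^{12}d/d^3)^{1/8}$ for a large constant $C_1$, and let $\Lambda=m/\eta$. The constants $C$ below do not depend on $C_1$. We may assume $\eta\le1$, so that $d$ is large and $m\le d^3$.

#### A.3.1 Constructing a Certificate

**Lemma 3.** *There are $u:X\to\mathbb R^w$ and $\omega:X\to[0,1]$ with $\mathbb E\omega\ge\bar D-2\eta$ and*

$$|u|\le\omega,\qquad\langle u,z\rangle\ge\max(\omega^2,\eta\omega),\qquad\mathbb E_x[uF^\top]=0.\tag9$$

*Moreover, there is a positive function $\rho$ on $S=\{\omega>0\}$ with the following properties. The measure $\mu=p\,\omega\rho$ satisfies $\mu(S)\le m$ and $\mu\le\Lambda p$. The orthogonal projection $P$ of $L^2(\mu)$ onto $V=\{\langle c,F\rangle/\rho:c\in\mathbb R^m\}$ has a kernel with $P(x,x)=1$.*

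*Proof.* The pairs $(u,\omega)$ that satisfy (9) form a compact convex set containing $0$. For $Q\succ0$, put $\rho_Q=(F^\top Q^{-1}F)^{1/2}$. Let $\mathcal M(Q)$ be the set of maximizers of $\mathbb E\omega$ over the pairs that also obey the caps $\omega\rho_Q\le\Lambda$.

Feasible pairs can be scaled towards $0$, so the feasible set varies continuously with $Q$. Thus $\mathcal M$ has a closed graph and nonempty convex values. For $0<\tau\le1$, consider

$$Q\mapsto\big\{\tau I+\mathbb E[\omega FF^\top/\rho_Q]:(u,\omega)\in\mathcal M(Q)\big\}.$$

If $Q\preceq RI$, the images are at most $(1+\sqrt R\,\mathbb E|F|)I$. For a large $R$ independent of $\tau$, the set $\{\tau I\preceq Q\preceq RI\}$ is therefore mapped into itself. Kakutani's theorem gives a fixed point $Q_\tau$ with an associated pair $(u,\omega)$.

Multiplying the fixed-point equation by $Q_\tau^{-1}$ and taking the trace gives $\mathbb E[\omega\rho_{Q_\tau}]\le m$. The set $A$ on which the cap is attained thus has $p(A)\le\eta$.

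A small move towards any solution of (9) that vanishes on $A$ respects all caps. So $\mathbb E\omega$ is at least the best value of such a solution. By the minimax theorem, that value is

$$\inf_T\mathbb E_x\Big[1_{A^c}\max_{u',\omega'}\big(\omega'-\langle u',TF\rangle\big)\Big],$$

where the inner maximum is subject to the pointwise constraints.

Take for $u'$ the difference between $z$ and its projection onto the ray through $TF$, and let $\omega'=|u'|$. Then $\langle u',z\rangle=\omega'^2$ and $\langle u',TF\rangle\le0$. This choice is feasible if $\omega'\ge\eta$, and otherwise we take $0$. Hence $\mathbb E\omega\ge\bar D-2\eta$.

Let $\tau\to0$ along a subsequence on which $Q_\tau\to Q$ and the pairs converge. The functions $\rho_{Q_\tau}$ are bounded away from zero. By the caps, they are also bounded on the support $S$ of the limiting $\omega$. We may thus assume that they converge on $S$ to some $\rho>0$. Then

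$$Q=\mathbb E[1_S\,\omega FF^\top/\rho],\qquad Q_\tau\succeq(1-o(1))Q.$$

The formula $\rho_{Q_\tau}^2=\sup_c(2\langle c,F\rangle-c^\top Q_\tau c)$ now gives $\rho^2=F^\top Q^+F$ on $S$. Finally, $Q$ is the Gram matrix of the coordinates of $F/\rho$ in $L^2(\mu)$. So

$$P(x,x')=\frac{F(x)^\top Q^+F(x')}{\rho(x)\rho(x')},$$

and $P(x,x)=1$. ∎

If $S$ is empty, then $\bar D\le2\eta$ and the theorem holds. We assume otherwise.

#### A.3.2 Bounding the Correlation with All Probes

For $r:S\to\mathbb R$, define the seminorm

$$N(r)=\sup\{\langle r,f\rangle_\mu:f\in V,\ \|f\|_{L^1(\mu)}\le1\}.$$

Since $|P(x,x')|\le1$, every $f\in V$ satisfies $\|f\|_\infty\le\|f\|_{L^1(\mu)}$. Hölder's inequality gives

$$N(r)=N(Pr)\quad\text{and}\quad N(r)\le\|r\|_{L^q(\mu)}\quad(1\le q\le\infty).\tag{10}$$

**Lemma 4.** *Let $r_x$, $x\in S$, be polynomials in $g$ of degree at most $J\le13$. Suppose that $\sum_{x'}\mu(x')(\mathbb E\,r_xr_{x'})^2\le\sigma^4$ for all $x$. Then $\mathbb EN(r)\le C\sigma\log^{J/2}d$.*

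*Proof.* Consider the operator $\Sigma=\sum_x\mu(x)\,r_x\otimes r_x$ on the polynomials of degree at most $J$ in $L^2(\gamma)$. Split $r_x=r_x'+r_x''$ according to its eigenvalues above $\sigma^2$ and at most $\sigma^2$.

The first part satisfies $\sigma^2\|r'_x\|_2^2\le\langle r_x,\Sigma r_x\rangle\le\sigma^4$. The second satisfies $\|(Pr'')_x\|_2\le\sigma$, because $P(x,\cdot)$ is a unit vector in $L^2(\mu)$. With $q=2+\log m$, (10) and (F5) give

$$\mathbb EN(r)\le\mathbb E\|r'\|_{L^q(\mu)}+\mathbb E\|Pr''\|_{L^q(\mu)}\le2m^{1/q}q^{J/2}\sigma.$$

Since $m^{1/q}\le e$ and $q\le C\log d$, the lemma follows. ∎

#### A.3.3 Converting the Certificate into a Loss Bound

Put $K=\sqrt{6\log d}$ and $d_0=d/K^2$. By Assumption 1, for every $|v|\le1$,

$$\mu\big(\langle z,v\rangle^2>1/d_0\big)\le3\Lambda d^{-6}.\tag{11}$$

*Removing heavy directions.* On $S$, let $e=u/\omega$ and $\bar\omega=\max(\omega,\eta)$. By (9), $|e|\le1$, $\langle e,z\rangle\ge\bar\omega$, and every coordinate of $e$ is orthogonal to $V$.

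Let $\Pi$ project onto the eigenvectors of $\sum_x\mu\,ee^\top$ with eigenvalue above $4m/(\eta^2d_0)$. Its rank is at most $\eta^2d_0/4$. Applying (11) to an orthonormal basis of its range shows that $S_0=\{|\Pi z|>\eta/2\}$ has $\mu(S_0)\le\Lambda d^{-5}$.

Write $(I-\Pi)e=sz+v$ with $v\perp z$. Then $|s|\le1$ and $|v|\le1$, and $s\ge\bar\omega/2$ outside $S_0$. By (2) and the choice of $\Pi$,

$$\Big\|\sum_x\mu\,vv^\top\Big\|_{\rm op}\le\frac{Cm}{\eta^2d_0}.\tag{12}$$

With $a=\langle g,z\rangle$ and $b=\langle g,v\rangle$, the function $x\mapsto sa+b$ is orthogonal to $V$ for every $g$.

*Correcting the signs.* For each $x$, let $\chi=\chi_\theta(a)$ with $\theta=\bar\omega/(8K)$, and define

$$\psi_0=(\lambda+2K\chi)\operatorname{sign}a+b\chi.$$

Here $\lambda=\lambda(x)$ is chosen so that $\mathbb E_g[a\psi_0]=s$. Since $2K\,\mathbb E[|a|\chi]\le\bar\omega/4$, we have $|\lambda|\le2$ everywhere and $\lambda\ge\eta/4$ outside $S_0$. By parity, $r=\psi_0-sa-b$ is a remainder of size $M=CK^{3/2}\eta^{-1/2}$. Also $N(\psi_0)=N(r)$.

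Let $\zeta=m/(\eta^2d_0^3)$, so that $\zeta\le C\eta^6/(C_1^8\log^9d)\le1$. Consider a Hermite component of $r$ proportional to $H_i(a)$ or $H_i(a)b$, with $i\le12$. Its total degree $J$ is at least $3$.

For fixed $x$, (11) shows that $\langle z,z'\rangle^2$ and $\langle v,z'\rangle^2$ are at most $1/d_0$ outside a set of $x'$ of measure $6\Lambda d^{-6}$. By (3) and (12), Lemma 4 therefore applies with

$$\sigma^4=CM^4m\,\eta^{-2}d_0^{-\min(J,6)}.$$

For $J>3$, the extra power of $d_0$ absorbs the extra logarithms. Together, these components contribute at most $CM\zeta^{1/4}\log^{3/2}d$ to $\mathbb EN(r)$.

Now let $\tilde r$ be either of the two tails $i\ge13$, and let $\Gamma(x,x')=\mathbb E\,\tilde r_x\tilde r_{x'}$. We always have $|\Gamma|\le M^2$. By (3), $|\Gamma|\le CM^2d_0^{-6}$ when $\langle z,z'\rangle^2\le1/d_0$. Hence

$$\mathbb E\|P\tilde r\|_{L^2(\mu)}^2=\sum_{x,x'}\mu(x)\mu(x')P(x,x')\Gamma(x,x')\le CM^2m\Lambda d_0^{-6}\le CM^2\zeta^2.$$

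Altogether, $\mathbb EN(\psi_0)\le CM\zeta^{1/4}\log^{3/2}d\le C\eta/C_1^2$.

Obtain $\psi_1$ from $\psi_0$ by replacing $\lambda$ with $\max(\lambda,\eta/4)$ and clipping $b$ to $[-K,K]$. Then

$$\eta/4+K\chi\le y_g\psi_1\le2+3K\chi,\qquad \mathbb E\|\psi_1-\psi_0\|_{L^1(\mu)}\le3\Lambda d^{-5}+md^{-3}\le4\zeta.$$

For large $C_1$, (10) and Markov's inequality show that the event $\mathcal G=\{N(\psi_1)\le\eta/4\}$ has probability at least $1/2$. On $\mathcal G$, the Hahn–Banach theorem gives $\psi\perp V$ with $\|\psi-\psi_1\|_\infty\le\eta/4$. It satisfies

$$K\omega\chi\le\omega\,y_g\psi\le51K^2,\qquad\mathbb E_x[\omega\psi F]=0,$$

where products with $\omega$ are read as $0$ outside $S$.

*Bounding the loss.* Let $Y(g)=\mathbb E_x[\omega\chi]$. On $\mathcal G$, every probe $c$ satisfies

$$51K^2\,\mathbb E_x(1-y_g\langle c,F\rangle)_+\ge\mathbb E_x\big[\omega y_g\psi\,(1-y_g\langle c,F\rangle)\big]=\mathbb E_x[\omega y_g\psi]\ge KY.$$

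We have $\mathbb EY=\mathbb E\omega\ge\bar D-2\eta$. Each $\omega\chi$ is even in $a$ and has second moment at most $16K$. So (3) and (2) give $\operatorname{Var}Y\le48K/d\le\eta^2$. Therefore

$$51K\mathcal L\ge\mathbb E[Y1_{\mathcal G}]\ge\tfrac12(\bar D-2\eta)-\eta,$$

that is, $\bar D\le102K\mathcal L+4\eta$. ∎

### A.4 Proof of Theorem 3

#### A.4.1 A Counterexample for Accuracy

We corrupt a few coordinates of a redundant code. Each task can be solved by a sparse probe that usually avoids them, whereas a linear decoder must use many coordinates.

Let $w=2d$, and let $z$ be uniform on $\{\pm w^{-1/2}\}^w$. Hoeffding's inequality gives Assumption 1.

Split the coordinates into $w/k$ blocks of size $k$. Take a $(1/k)$-net of $S^{k-1}$ with at most $(3k)^k$ points. Let the rows of $A$ be the net points, placed in each of the blocks. Their number $m$ satisfies $w\le m\le(3k)^kd$.

An input is a pair $(z,\xi)$, and its new feature is $F=Az+\xi$. The coordinates of $\xi$ are independent of each other and of $z$. Each equals $\pm100m$ with probability $1/(2w)$ per sign, and $0$ otherwise. Note that $F\neq0$.

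*The probes.* Rounding each block of $g$ gives a probe $c$ with at most $w/k$ nonzero entries and $|A^\top c-g|\le|g|/k$. Its support meets that of $\xi$ with probability at most $1/k$. Also $\mathbb E\langle g-A^\top c,z\rangle^2\le k^{-2}$. Taking $s=k^{-2/3}$ gives

$$\mathcal E\le1/k+s+(ks)^{-2}\le3k^{-2/3}.$$

*The decoders.* Fix $T$. Let $I$ index its $w/2$ longest columns, and let $\sigma$ be the smallest of their lengths. Let $U$ be the span of these columns and $T\xi$. Then $U$ is independent of $z$, $\dim U\le w/2+1$, and $\operatorname{dist}(TF,U)\le m\sigma$.

With probability at least $1-e^{-1/2}$, some $i\in I$ has $\xi_i\ne0$. At least one of the two signs of this $\xi_i$ gives $|TF|\ge100m\sigma$. So with probability at least $0.19$, every point of norm at most $1$ on the ray through $TF$ is within $0.01$ of $U$.

Given $\xi$, the variable $\operatorname{dist}(z,U)^2$ has mean at least $1/2-1/w$ and variance at most $2/w$. For large $w$, we thus have $\operatorname{dist}(z,U)\ge0.7$ with probability at least $0.99$. The point of the ray nearest to $z$ has norm at most $1$, so $\bar D\ge0.18\cdot0.69>1/10$. ∎

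#### A.4.2 A Counterexample for the Loss

Let $w=4d$, and identify $\mathbb R^w$ with $\mathbb C^{2d}$. An input is a uniform triple $(s,j,\sigma)$, with $s\in\{\pm(2d)^{-1/2}\}^{2d}$, $j\in\{0,1,2\}$ and $\sigma=\pm1$. Its features are

$$z=e^{2\pi ij/3}s,\qquad F=\operatorname{Sym}\big(z\otimes(z+\sigma iz)\otimes(z+\sigma iz)\big)\in\mathbb R^{w^3},$$

where tensor and inner products are real. Hoeffding's inequality gives Assumption 1.

*The probes.* The probe $g^{\otimes3}$ outputs $\langle g,z\rangle\langle g,z+\sigma iz\rangle^2$. For almost every $g$, this has strictly the right sign on all inputs. Scaling the probe up gives $\mathcal E=\mathcal L=0$.

*The decoders.* Put $u=z-2\sigma iz$, so that $\langle u,z\rangle=1$ and $|u|=\sqrt5$. We claim that $\sum_{j,\sigma}uF^\top=0$ for each $s$. Cubes span the symmetric tensors, so it suffices to test this identity on $g^{\otimes3}$.

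Write the projection of $g$ onto $\mathbb Cs$ as $Re^{i\varphi}s$, and put $t_j=\varphi-2\pi j/3$. Then $\langle g,z\rangle=R\cos t_j$ and $\langle g,iz\rangle=R\sin t_j$. Using $4\cos^2t\sin t=\sin t+\sin3t$, we obtain

$$\sum_{j,\sigma}u\,\langle g^{\otimes3},F\rangle=2R^3e^{i\varphi}s\sum_je^{-it_j}\big(\cos t_j-4i\cos^2t_j\sin t_j\big)=2R^3e^{i\varphi}s\sum_j\Big(e^{-2it_j}-\tfrac12e^{2it_j}+\tfrac12e^{-4it_j}\Big).$$

The last sum vanishes, because the $t_j$ are three equally spaced angles. This proves the claim.

For every $T$ and every $s$, one of the six inputs therefore has $\langle u,TF\rangle\le0$. At this input, every $\lambda\ge0$ satisfies

$$|z-\lambda TF|\ge\frac{\langle u,z-\lambda TF\rangle}{|u|}\ge\frac1{\sqrt5}.$$

Hence $\bar D\ge1/(6\sqrt5)>1/14$. ∎
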